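# Spectral Independence and Concentration of Measure Do Not Suffice for Learning VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classes of finite VC dimension can be learned from a single dependent sample that satisfies Dobrushin's condition. We show that this fails under the three standard relaxations of that condition: spectral independence, a spectral gap for the Glauber dynamics, and Gaussian concentration. More precisely, we construct a class of VC dimension at most four on which no learner beats random guessing in the worst case, at any sample size. The samples are noiseless, exchangeable and spectrally independent with arbitrarily small parameter. Under every conditioning, they satisfy the inequalities of McDiarmid and Efron–Stein with constants arbitrarily close to those of independent data. Uniform convergence already fails in VC dimension two. The proof builds a high-dimensional expander from Frobenius-twisted tensor products. Finally, we show that concentration alone does imply uniform convergence for classes of finite Littlestone dimension $L$, with $\widetilde O(L^4/\varepsilon^2)$ samples.

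## 1 Introduction

Consider the binary classification model

$$
y_i=h_\star(X_i),\qquad i=1,\dots,n, \tag{1}
$$

in which the target $h_\star$ lies in a known class $\mathcal H\subset\{0,1\}^{\mathsf X}$. The instances share a marginal distribution $\mu$ but may be dependent, as they are when collected along a trajectory or on a network. For independent instances, $\mathcal H$ is learnable exactly when its VC dimension is finite. Dagan et al. (2019) extended learnability to samples satisfying Dobrushin's condition, and pointed to other types of dependence as a direction for further study.

Dobrushin's condition bounds the influence of one coordinate on another in total variation. In its usual forms it has three consequences, each now a standard notion of weak dependence in its own right:

- spectral independence (Anari et al., 2020; Blanca et al., 2022);
- a spectral gap for the Glauber dynamics (Wu, 2006);
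- Gaussian concentration of all functions with bounded differences (Külske, 2003).

Does any of them suffice for learning VC classes? Concentration controls the error of each fixed hypothesis, and it keeps the largest deviation over the class close to its mean. Bounding that mean normally requires symmetrization, which uses independence. In this paper we show that no substitute for this step exists, even if all three properties hold with essentially the constants of an independent sample.

**Problem Formulation.** A learner receives $(X_i,y_i)_{i\le n}$ and returns a function $\hat h:\mathsf X\to\{0,1\}$. It may be randomized, and $\hat h$ need not belong to $\mathcal H$. It does not know the law of $X=(X_1,\dots,X_n)$. Its risk is

$$
\mathbf P\big(\hat h(\xi)\ne h_\star(\xi)\big), \tag{2}
$$

where $\xi\sim\mu$ is independent of everything else. If the marginals of $X$ differ, $\mu$ denotes their average. We also study the uniform deviation $\sup_{h\in\mathcal H}|\hat\mu(h)-\mu(h)|$, where $\hat\mu(h)=\frac1n\sum_i h(X_i)$.

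### 1.1 Contributions

Our main result, Theorem 1, answers the question negatively. Informally,

$$
\text{finite VC dimension}+\text{spectral independence}+\text{spectral gap}+\text{concentration}\;\not\Longrightarrow\;\text{learnability}.
$$

The worst-case risk stays at $1/2$ for every $n$ and every learner, proper or not. Theorem 2 shows that the uniform deviation can be arbitrarily close to $1$ in VC dimension two.

Theorem 3 gives a combinatorial parameter under which concentration does suffice, namely the Littlestone dimension $L$. Its bound has no dependence on the size of the domain. Together, Theorems 2 and 3 place the worst-case sample complexity of uniform convergence, at constant accuracy, between $L$ and $\widetilde O(L^4)$, even among classes of VC dimension two.

### 1.2 Further Related Work

The closest work is that of Dagan et al. (2019). They prove learnability under Dobrushin's condition by sample compression, and uniform convergence under a stronger condition. A recent preprint (arXiv:2612.24970) treats uniform convergence and optimal agnostic learning under Dobrushin dependence. For time series, Yu (1994) obtains rates under $\beta$-mixing, which is also a total variation condition. Adams and Nobel (2010) prove uniform convergence of VC classes along each fixed stationary ergodic process, without a rate.

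Concentration is known for many dependent models (Marton, 1996; Paulin, 2015). Generalization bounds that assume only concentration pay for the mutual information between the sample and the output (Russo and Zou, 2020; Xu and Raginsky, 2017). Our results show that this quantity cannot be replaced by any function of the VC dimension.

We measure dependence by the $\lambda$-product condition of Gur et al. (2022), from the theory of high-dimensional expanders. Concentration on such expanders is studied by Dikstein and Hopkins (2024). Proposition 1 is an elementary statement of this kind, included for its near-optimal constants.

The construction borrows several ideas. Its second stage is a point–line graph of the type introduced by Wenger (1991). Its tree-like geometry resembles the infinite free pseudospace (Tent, 2014). Retractions are used to exclude short cycles of cosets by Auinger et al. (2022), and Frobenius-twisted tensor products go back to Steinberg (1963). The proof of Theorem 3 adapts the irreducibility technique from private learning (Ghazi et al., 2021; Lyu, 2025).

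### 1.3 Preliminaries and Notation

All samples take finitely many values, and $C$ denotes a universal constant. The *maximal correlation* $\rho(U,U')$ is the supremum of $|\mathbf E\varphi(U)\overline{\psi(U')}|$ over centered $\varphi,\psi$ of $L^2$ norm at most one. Real and complex functions give the same value.

A random vector $X$ is **$\lambda$-product** if

$$
\rho(X_i,X_k\mid X_J=x_J)\le\lambda
$$

for all $i\ne k$, all $J\subset[n]\setminus\{i,k\}$, and all $x_J$ of positive probability. Such a conditioning is called a *pinning*. Under any pinning, the influence matrix of $X$ is a block operator whose off-diagonal blocks have norm at most $\lambda$. Hence $X$ is $(n-1)\lambda$-spectrally independent.

We call $X$ **$K$-concentrated** if

$$
\log\mathbf E\,e^{t(G(X)-\mathbf EG(X))}\le \frac{Kt^2}{8}\sum_i c_i^2\qquad(t\in\mathbb R)
$$

whenever $|G(x)-G(x')|\le\sum_i c_i\mathbf 1\{x_i\ne x_i'\}$. McDiarmid's inequality says that independent samples are $1$-concentrated.

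We write $\operatorname{Ldim}$ for the Littlestone dimension, with $\operatorname{Ldim}(\emptyset)=-1$. We use three facts from Littlestone (1988):

- It equals the optimal mistake bound in deterministic online prediction.
- It is at least the VC dimension.
- If both labels of some point leave a subclass of dimension at least $t\ge0$, then the class has dimension at least $t+1$.

A family of sets has the **two-of-three property** if, among any three members, one contains the intersection of the other two. By discarding members one at a time, every finite intersection of members is then an intersection of at most two. An "intersection" always involves at least one member.

## 2 Results

Our main result concerns a single class and all sample sizes.

**Theorem 1 (No Learner Succeeds).** *There is a countable class $\mathcal H$ of VC dimension at most $4$ with the following property. For every $n\ge1$, every $\lambda>0$ and every learner, there are a target $h_\star\in\mathcal H$ and an exchangeable $\lambda$-product sample $X$ such that*

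$$
\mathbf P\big(\hat h(\xi)\ne h_\star(\xi)\big)\ge\tfrac12-\lambda .
$$

Uniform convergence fails in smaller dimension.

**Theorem 2 (No Uniform Convergence).** *For every $n\ge1$ and $\lambda>0$, there are a finite class $\mathcal H$ of VC dimension at most $2$ and an exchangeable $\lambda$-product sample such that*

$$
\max_{h\in\mathcal H}\mu(h)\le\lambda\qquad\text{and}\qquad\max_{h\in\mathcal H}\hat\mu(h)=1\ \text{ almost surely}.
$$

*If the sample need not be exchangeable or have equal marginals, one can also arrange $\operatorname{Ldim}(\mathcal H)\le n$.*

In both theorems, $\lambda$ may be chosen after $n$. The next proposition shows that the samples can therefore be made to satisfy the classical inequalities for independent data.

**Proposition 1.** *Let $\eta\in(0,1]$, and let $X$ be $\lambda$-product with $\lambda\le\eta e^{-8n}/(8n^2)$. Then $X$ is $(1+\eta)$-concentrated, and every real function $G$ satisfies*

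$$
\operatorname{Var}G(X)\le(1+\eta)\sum_{i=1}^n\mathbf E\operatorname{Var}\big(G(X)\mid X_{-i}\big). \tag{3}
$$

*Both statements also hold under every pinning.*

Inequality (3) says that the Glauber dynamics has spectral gap at least $1/((1+\eta)n)$. For a nondegenerate independent sample the gap is $1/n$.

### 2.1 A Sufficient Condition for Generalization: Littlestone Dimension

A guarantee from concentration alone requires a stronger restriction on the class.

**Theorem 3 (Littlestone Classes Generalize).** *Let $\operatorname{Ldim}(\mathcal H)\le L$ with $L\ge1$, and let $X$ be $K$-concentrated. For every $\varepsilon\in(0,1)$,*

$$
\mathbf P\Big(\sup_{h\in\mathcal H}|\hat\mu(h)-\mu(h)|\ge\varepsilon\Big)\le\exp\Big(CL^2\log\frac{2L}{\varepsilon}-\frac{n\varepsilon^2}{32K(L+1)^2}\Big).
$$

The theorem assumes nothing about the conditional distributions of $X$. Its proof is in Appendix D.

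### 2.2 Summary

For independent or Dobrushin samples, finite VC dimension suffices for learning. For spectrally independent or concentrated samples, it gives no guarantee at all. For concentrated samples, finite Littlestone dimension restores polynomial sample complexity.

## 3 Proof Strategy for Theorem 1

Identify an instance with the set of hypotheses that label it $1$. We look for a random nested sequence of small sets. Nestedness provides a hypothesis that equals $1$ on the whole sequence, and the two-of-three property bounds the VC dimension. The difficulty is to make such a sequence weakly dependent.

**Proposition 2.** *For every $N\ge1$ and $\lambda>0$, there are finite sets $\Omega$ and $\mathsf Z=\mathsf Z_1\sqcup\dots\sqcup\mathsf Z_N$, nonempty sets $S_z\subset\Omega$ for $z\in\mathsf Z$, and a $\lambda$-product vector $(z_1,\dots,z_N)$ with $z_j\in\mathsf Z_j$, such that the following hold.*

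1. *We have $S_{z_1}\supset\dots\supset S_{z_N}=\{\omega\}$ for a random point $\omega$.*
2. *The sets $S_z$ have the two-of-three property.*
3. *Call $\omega_0,\omega_1$* near *if $\omega_0\in S_z$, $\omega_1\in S_{z'}$ and $S_z\cap S_{z'}\ne\emptyset$ for some $z,z'$, possibly equal. For each fixed $\omega_0$, the point $\omega$ is near $\omega_0$ with probability at most $\lambda$.*
4. *A strictly decreasing chain of nonempty intersections of the sets $S_z$ has at most $N$ members.*

Reading the levels in random order makes the sample exchangeable.

**Lemma 1.** *Let $n\le N$. Draw $\ell_1,\dots,\ell_n$ uniformly without replacement from $[N]$, independently of the vector in Proposition 2. Then $Z_i=z_{\ell_i}$ defines an exchangeable $\big(\lambda+\frac1{N-n+1}\big)$-product vector.*

Theorem 2 follows by taking the hypotheses $z\mapsto\mathbf 1\{\omega_0\in S_z\}$. For Theorem 1 we add a linear encoding of the labels. Whenever the points $\omega$ behind the training sample and the test instance are not near, the target can be changed so that the test label flips and nothing observed changes. Appendix A gives the details.

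### 3.1 Adding One Level

We prove Proposition 2 by induction, passing alternately from subspaces to their cosets and from cosets back to subspaces.

An **$(m,r,\lambda,\varepsilon)$-arrangement** consists of:

- a nonzero finite-dimensional vector space $V$ over a finite field $F$;
- a finite set $A=A_1\sqcup\dots\sqcup A_m$ and subspaces $V_a\subset V$ for $a\in A$;
- a Markov chain $(a_1,\dots,a_m)$ with $a_j\in A_j$ and $V_{a_1}\supset\dots\supset V_{a_m}$.

We let $a_0$ be a constant with $V_{a_0}=V$, and require the following.

- **(A1)** The subspaces $V_a$, $a\in A$, have the two-of-three property.
- **(A2)** For all $b\in A$ and $B\subset A$ with $|B|\le r$, some linear projection of $V$ onto $V_b$ maps $V_c$ into itself for every $c\in B$.
- **(A3)** For $a\in A$, $\dim V_a\le\frac14\dim V$. A strictly decreasing chain of nonzero intersections of these subspaces has at most $m$ members.
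- **(A4)** The chain $(a_1,\dots,a_m)$ is $\lambda$-product.
- **(A5)** Let $0\le j<m$, let $a$ be a possible value of $a_j$, and let $f$ be a nonzero linear functional on $V_a$. Then $\mathbf P(f|_{V_{a_m}}=0\mid a_j=a)\le\varepsilon$.

**Lemma 2.** *Let $r\ge2$ and $\varepsilon'>0$. If an $(m,r+1,\lambda,\varepsilon)$-arrangement exists, then so does an $(m+1,r,\lambda+\sqrt\varepsilon,\varepsilon')$-arrangement.*

To add a level, we pass to a large extension field, draw a uniform vector $\omega$, and replace each subspace by its coset through $\omega$. The new last level is $\{\omega\}$. Property (A5) keeps the correlations small, and (A2) preserves the two-of-three property.

We then turn the cosets into subspaces of a tensor product. The tensor structure lets us construct projections one factor at a time. Twisting the factors by distinct powers of the Frobenius map makes each nonzero functional a nonzero polynomial of bounded degree, which restores (A5). The proof is in Appendix B.

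## 4 Applications of Theorems 1 and 3

**Example 1 (Sample compression).** Dagan et al. (2019) show that compression schemes generalize under two conditions. First, conditioning on $k$ sample points must shift the expected empirical loss by $O(k/n)$. Second, the empirical loss must remain subgaussian after conditioning. By Proposition 1, the samples in Theorem 1 can be chosen to satisfy the second condition with nearly the independent constant. Every VC class has a compression scheme of bounded size (Moran and Yehudayoff, 2016). Hence the first condition cannot be dropped.

**Example 2 (Knowing the marginal).** Suppose $\mathcal H$ has VC dimension $d$, the sample is $K$-concentrated, and the learner knows $\mu$. Following Benedek and Itai (1991), it can minimize the empirical error over an $\varepsilon$-cover of $\mathcal H$ in $L^1(\mu)$. There is such a cover with at most $(C/\varepsilon)^d$ elements (Haussler, 1995). By a union bound, the error is at most $3\varepsilon$ with probability $1-\delta$ once

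$$
n\ge CK\,\frac{d\log(C/\varepsilon)+\log(1/\delta)}{\varepsilon^2}.
$$

By Theorem 1, knowledge of the marginal can thus make the difference between finite and infinite sample complexity.

**Example 3 (Algebraic hypotheses).** Let $\mathcal H$ consist of the zero sets of polynomials of degree at most $p$ in $D$ variables, over any field. Map each point to its vector of monomials, and predict $1$ exactly when this vector lies in the span of the previous positive examples. Each mistake increases the dimension of the span, so $\operatorname{Ldim}(\mathcal H)\le\binom{D+p}{p}$. Theorem 3 gives uniform convergence for every $K$-concentrated sample, at a rate independent of the field.

## 5 Discussion

We have shown that the learning theory of Dobrushin samples does not extend to spectral or concentration-based notions of weak dependence. The counterexample uses very large domains, and some growth is unavoidable. On a finite domain, Sauer's lemma and a union bound give an expected uniform deviation of $O(\sqrt{Kd\log|\mathsf X|/n})$. We have not tried to minimize the domain size.

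Three questions remain open. The first is the correct power of $L$ in Theorem 3. The second is a characterization of the classes that are learnable from all concentrated samples. Finite Littlestone dimension is not necessary, since thresholds can be handled by bracketing. The third is whether approximate tensorization of entropy, which is stronger than (3) and is not addressed here, suffices for learning VC classes.

## Appendix A: Proofs of Theorems 1 and 2

### A.1 Proof of Lemma 1

Exchangeability is clear. The sets $\mathsf Z_j$ are disjoint, so pinning $Z_J$ fixes the levels $\ell_J$ and the coordinates of $z$ at those levels. Work under such a pinning, and take distinct $i,k\notin J$. The pair $(\ell_i,\ell_k)$ is a uniform pair of distinct levels among the $M\ge N-n+2$ unused ones, and it is independent of $z$.

Let $\varphi(Z_i)$ and $\psi(Z_k)$ be real, centered and of unit norm. Put $\varphi_0(\ell)=\mathbf E\varphi(z_\ell)$ and $\psi_0(\ell)=\mathbf E\psi(z_\ell)$. Then

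$$
\mathbf E\varphi\psi=\mathbf E\operatorname{Cov}(\varphi,\psi\mid\ell_i,\ell_k)+\mathbf E\varphi_0(\ell_i)\psi_0(\ell_k).
$$

The first term has absolute value at most $\lambda$, by the $\lambda$-product property and Cauchy–Schwarz. Since $\psi_0$ sums to zero over the unused levels, the second term equals $-\mathbf E[\varphi_0(\ell_i)\psi_0(\ell_i)]/(M-1)$. Its absolute value is at most $1/(M-1)$. ∎

### A.2 Proof of Theorem 2

Apply Proposition 2 with $N\ge n+2/\lambda$ and parameter $\lambda/2$. By Lemma 1, $Z$ is exchangeable and $\lambda$-product. Let

$$
\mathcal H=\{h_{\omega_0}:\omega_0\in\Omega\},\qquad h_{\omega_0}(z)=\mathbf 1\{\omega_0\in S_z\}.
$$

By item 2, any three instances can be ordered so that the pattern $(1,1,0)$ is impossible. The VC dimension is therefore at most $2$. By item 1, $h_\omega$ equals $1$ on the entire sample. If $\omega_0\in S_{Z_1}$, then $\omega$ is near $\omega_0$, so item 3 gives $\mu(h_{\omega_0})\le\lambda$.

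For the last assertion, take $N=n$ and use $(z_1,\dots,z_n)$ itself as the sample. The preceding claims about $\mathcal H$ still hold. Consider the online learner that maintains a set $J$, initially $\Omega$, and predicts $1$ at $z$ exactly when $J\subset S_z$. After a mistake it replaces $J$ by $J\cap S_z$.

The target point always lies in $J$, so mistakes occur only on positive examples. Each mistake strictly shrinks $J$. By item 4 there are at most $n$ mistakes. ∎

### A.3 Proof of Theorem 1

Fix $n$ and $\lambda$, and take the exchangeable vector $Z$ from Appendix A.2. We first construct a finite class for these parameters.

**The class.** Let $\mathcal E$ be the set of ordered pairs $e=(e_0,e_1)\in\Omega^2$ that are not near. In the space $\Gamma=\mathbb F_2^{\mathcal E}\oplus\mathbb F_2$, define

$$
v=(0,1),\qquad u_e^0=(\mathbf 1_e,0),\qquad u_e^1=(\mathbf 1_e,1).
$$

For $S\subset\Omega$, let

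$$
\Gamma(S)=\operatorname{span}\{u_e^b:\ e\in\mathcal E,\ b\in\{0,1\},\ e_b\in S\},
$$

and write $\Gamma_z=\Gamma(S_z)$. The map $S\mapsto\Gamma(S)$ is monotone.

No set $S_z$ contains both endpoints of a pair in $\mathcal E$. Each pair thus contributes at most one generator to $\Gamma_z$. It follows that an element of $\Gamma_z$ is determined by its first component. In particular $v\notin\Gamma_z$.

The instances are the pairs $(z,D)$ with $z\in\mathsf Z$ and $D$ a coset of $\Gamma_z$. The hypotheses are

$$
h_g(z,D)=\mathbf 1\{g\in D\},\qquad g\in\Gamma .
$$

**The VC dimension.** Suppose five instances are shattered. Denote their sets, subspaces and cosets by $S_i$, $\Gamma_i$ and $D_i$. The all-ones pattern shows that the five cosets have a common point.

Say that $e\in\mathcal E$ *touches* a set if the set contains an endpoint of $e$. Two of the sets $S_i$ touched by $e$ intersect if and only if they contain the same endpoint, because the endpoints are not near. So the intersection graph of the sets touched by $e$ is a disjoint union of at most two cliques.

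Suppose first that the intersection graph of $S_1,\dots,S_5$ contains an independent triple or an induced path on three vertices, say on $\{1,2,3\}$. No pair $e$ touches all three sets, so $\Gamma_1\cap\Gamma_2\cap\Gamma_3=0$. Hence $D_1\cap D_2\cap D_3$ consists only of the common point and is contained in $D_4$. This contradicts shattering.

Otherwise the graph is a disjoint union of at most two cliques, so it contains a triangle. By item 2 we may label the triangle so that $S_1\cap S_2\subset S_3$. Take an element of $\Gamma_1\cap\Gamma_2$. Each pair in the support of its first component touches $S_1$ and $S_2$ at the same endpoint. Therefore

$$
\Gamma_1\cap\Gamma_2\subset\Gamma(S_1\cap S_2)\subset\Gamma_3 .
$$

Thus $D_1\cap D_2\subset D_3$, again a contradiction. The VC dimension is at most $4$.

**The sample.** For the target $h_g$, draw fair bits $s_1,\dots,s_n$, independent of each other and of $Z$, and set

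$$
X_i=\big(Z_i,\ g+s_iv+\Gamma_{Z_i}\big).
$$

Since $v\notin\Gamma_{Z_i}$, the label of $X_i$ is $1-s_i$, and $X_i$ is an injective function of $(Z_i,s_i)$. Attaching independent bits to the coordinates does not increase any conditional maximal correlation, since one can average the test functions over the bits. Hence $X$ is exchangeable and $\lambda$-product.

**The lower bound.** Draw $g$ uniformly from $\Gamma$. Generate the test instance as

$$
\xi=\big(Z',\ g+s'v+\Gamma_{Z'}\big),
$$

where $(Z',\omega')$ is an independent copy of $(Z_1,\omega)$ and $s'$ is a fresh fair bit. Condition on everything except $(g,s')$, including the learner's randomness. By item 3, the pair $e=(\omega,\omega')$ belongs to $\mathcal E$ with probability at least $1-\lambda$. On this event, consider the measure-preserving map

$$
(g,s')\mapsto(g+u_e^0,\ s'+1).
$$

Since $\omega\in S_{Z_i}$, we have $u_e^0\in\Gamma_{Z_i}$ for all $i$, so the labeled sample is unchanged. Since $\omega'\in S_{Z'}$, we have $u_e^0+v=u_e^1\in\Gamma_{Z'}$, so $\xi$ is unchanged. The test label $1-s'$ flips.

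The conditional error probability is therefore exactly $1/2$. The risk averaged over $g$ is at least $(1-\lambda)/2$, and so some $g$ has at least this risk.

**One class for all parameters.** Take the disjoint union of these domains over all $n\ge1$ and $\lambda\in\{1,\frac12,\frac13,\dots\}$. Extend each hypothesis by zero outside its own domain. A shattered set must realize the all-ones pattern, so it lies in a single domain. The resulting countable class has VC dimension at most $4$. ∎

## Appendix B: Proof of the Construction, Proposition 2

Fix an $(m,r+1,\lambda,\varepsilon)$-arrangement with $r\ge2$. Adjoin a symbol $*$ with $V_*=0$, and put $A^*=A\cup\{*\}$, $A_{m+1}=\{*\}$ and $a_{m+1}=*$. Properties (A1) and (A2) remain true for $A^*$.

Let $F'$ be a finite extension of $F$, to be chosen large. Set

$$
\Omega=V\otimes_FF',\qquad U_a=V_a\otimes_FF'.
$$

Extension of scalars preserves inclusions, intersections, dimensions and projections. A *flat* is a coset in $\Omega$ of some $U_a$ with $a\in A^*$.

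For $j\le m+1$, let $A'_j$ be the set of pairs $(a,S)$ with $a\in A_j$ and $S$ a coset of $U_a$. Draw $\omega$ uniformly from $\Omega$, independently of the old chain, and define

$$
a'_j=(a_j,\ \omega+U_{a_j}),\qquad j=0,\dots,m+1. \tag{4}
$$

These cosets are nested, and the last one is $\{\omega\}$.

### B.1 The Geometry of Flats

**Lemma 3.** *Let $S$ be a flat, let $S_1,\dots,S_k$ with $k\le r$ be flats meeting $S$, and let $c\in A^*$. There is an affine map $\pi:\Omega\to S$ such that $\pi$ fixes $S$ pointwise, $\pi(S_l)\subset S_l\cap S$ for every $l$, and the linear part of $\pi$ maps $U_c$ into itself.*

*Proof.* Write $S=y+U_b$ and $S_l=y_l+U_{b_l}$ with $y_l\in S$. By (A2), there is a projection $P$ onto $U_b$ that preserves $U_c$ and every $U_{b_l}$. Put $\pi(x)=y+P(x-y)$. For $u\in U_{b_l}$ we have $\pi(y_l+u)=y_l+Pu\in S_l$. ∎

**Lemma 4.** *The flats have the two-of-three property. A strictly decreasing chain of nonempty intersections of flats has at most $m+1$ members.*

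*Proof.* If two of three flats are disjoint, the first claim is immediate. Otherwise apply Lemma 3 with $S$ one of them and $S_1,S_2$ the other two. The image under $\pi$ of a point of $S_1\cap S_2$ lies in all three flats. Translating this point to the origin reduces the claim to (A1).

A nonempty intersection of flats is a coset of an intersection of the spaces $U_a$. Along a strictly decreasing chain, these subspaces strictly decrease. By (A3), at most $m$ of them are nonzero. ∎

### B.2 Weak Dependence

**Lemma 5.** *The vector $(a'_1,\dots,a'_{m+1})$ is a Markov chain and is $(\lambda+\sqrt\varepsilon)$-product.*

*Proof.* Given $a'_j$, the earlier coordinates are functions of $(a_i)_{i<j}$, and the later ones are functions of $((a_i)_{i>j},\omega)$. These two collections are conditionally independent, which gives the Markov property.

Fix a pinning and two unpinned indices $j<k$. If a pinned index lies between them, they are conditionally independent. Otherwise let $i$ be the largest pinned index below $j$, or $i=0$ if there is none. By the Markov property, only the nearest pinned index on each side matters.

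*Case 1: there is a pinned index above $k$.* Let $l$ be the smallest. Given $a'_l$, all earlier coordinates in (4) are functions of the corresponding old coordinates. The conditional law of $(a_j,a_k)$ is its law in the old chain given $(a_i,a_l)$. By (A4), the maximal correlation is at most $\lambda$.

*Case 2: there is none.* Condition on $a'_i=(a,S)$. Then $\omega$ is uniform on $S$ and independent of the old chain, which is conditioned on $a_i=a$. After a translation, we may assume $S=U_a$.

We first claim that every nontrivial additive character $\chi$ of $U_a$ satisfies

$$
\mathbf P(\chi\text{ is trivial on }U_{a_j})\le\varepsilon. \tag{5}
$$

Simple tensors generate $U_a$, so for some $\beta\in F'$ the character $x\mapsto\chi(x\otimes\beta)$ of $V_a$ is nontrivial. It has the form $\chi_0\circ f$, with $\chi_0$ a nontrivial character of $F$ and $f$ a nonzero linear functional on $V_a$. If $\chi$ is trivial on $U_{a_j}$, then $f$ vanishes on $V_{a_j}$. Since $j\le m$, it also vanishes on $V_{a_m}$. Now (A5) gives (5).

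Expand centered functions of $a'_j$ and $a'_k$ in the characters of $U_a$:

$$
\varphi(a'_j)=\sum_\chi\varphi_\chi(a_j)\chi(\omega),\qquad\psi(a'_k)=\sum_\chi\psi_\chi(a_k)\chi(\omega).
$$

The first function is invariant under translating $\omega$ by $U_{a_j}$. Hence $\varphi_\chi(a_j)=0$ unless $\chi$ is trivial on $U_{a_j}$. For nontrivial $\chi$, inequality (5) and Cauchy–Schwarz give $|\mathbf E\varphi_\chi|\le\sqrt\varepsilon\,\|\varphi_\chi\|_2$. For trivial $\chi$, centering gives $\mathbf E\varphi_\chi=0$.

The maximal correlation of $a_j$ and $a_k$ is at most $\lambda$, by (A4) or because $a_k$ is constant. So for every $\chi$,

$$
|\mathbf E\varphi_\chi\overline{\psi_\chi}|\le\lambda\|\varphi_\chi\|_2\|\psi_\chi\|_2+|\mathbf E\varphi_\chi|\,|\mathbf E\psi_\chi|\le(\lambda+\sqrt\varepsilon)\|\varphi_\chi\|_2\|\psi_\chi\|_2 .
$$

Summing over $\chi$, and using Parseval's identity and Cauchy–Schwarz, we obtain $|\mathbf E\varphi\overline\psi|\le(\lambda+\sqrt\varepsilon)\|\varphi\|_2\|\psi\|_2$. ∎

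### B.3 Proof of Lemma 2

Let $Q=|F|$, and define $\sigma:\Omega\to\Omega$ by $\sigma(x\otimes t)=x\otimes t^Q$. This is an additive bijection with $\sigma(tx)=t^Q\sigma(x)$. It fixes $V$ pointwise and maps each $U_a$ onto itself.

Enumerate $A^*\times[r]$ by $i=0,\dots,p-1$, and write $c(i)$ for the first component of the $i$th element. The number $p$ does not depend on $F'$. For $x\in\Omega$ and $S\subset\Omega$, define

$$
w_i(x)=\big(\sigma^ix+U_{c(i)},\,1\big)\in(\Omega/U_{c(i)})\oplus F',
$$

$$
W_i(S)=\operatorname{span}_{F'}\{w_i(x):x\in S\},\qquad T(S)=\bigotimes_{i=0}^{p-1}W_i(S).
$$

The map $T$ is monotone and $T(\emptyset)=0$. The new arrangement has field $F'$, space $V'=T(\Omega)$, subspaces $V'_{(a,S)}=T(S)$, and chain (4). Lemma 5 gives (A4). We check the other four properties.

**Property (A2).** Let $S,S_1,\dots,S_r$ be flats, with $S$ a coset of $U_b$. We construct a projection $\Pi$ of $V'$ onto $T(S)$ such that

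$$
\Pi\big(T(S_l)\big)\subset T(S_l\cap S)\qquad(l=1,\dots,r). \tag{6}
$$

We take $\Pi=\bigotimes_i\Pi_i$, where $\Pi_i$ projects $W_i(\Omega)$ onto $W_i(S)$.

Suppose $c(i)\ne b$. Apply Lemma 3 with $c=c(i)$ to those $S_l$ that meet $S$. The map $\sigma^i\pi\sigma^{-i}$ is $F'$-affine, and its linear part preserves $U_{c(i)}$. It therefore induces an affine map of $\Omega/U_{c(i)}$, and hence a linear map $\Pi_i$ with

$$
\Pi_iw_i(x)=w_i(\pi(x))\qquad(x\in\Omega).
$$

This is a projection onto $W_i(S)$. It maps $W_i(S_l)$ into $W_i(S_l\cap S)$ whenever $S_l$ meets $S$.

Suppose instead that $i$ corresponds to $(b,k)$ with $k\in[r]$. Then $w_i$ takes a single value $w$ on $S$, and $W_i(S)=F'w$. Every projection onto this line maps $W_i(S_l)$ into $W_i(S_l\cap S)$ whenever $S_l$ meets $S$, because the latter space is the whole line. If $S_k$ meets $S$, choose any such projection.

If $S_k$ is disjoint from $S$, then $w\notin W_i(S_k)$. Indeed, $\sigma^iS_k$ is an affine subspace, so the elements of $W_i(S_k)$ with last coordinate $1$ are exactly the $w_i(x)$ with $x\in S_k$. Equality $w_i(x)=w$ would force $x\in S$. We can thus choose $\Pi_i$ to vanish on $W_i(S_k)$.

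If $S_l$ meets $S$, then (6) now holds factor by factor. If it does not, the factor indexed by $(b,l)$ annihilates $T(S_l)$. This proves (6), and hence (A2).

**Property (A1).** A vector in $T(S)\cap T(S_1)$ is fixed by $\Pi$. So (6) and monotonicity give

$$
T(S)\cap T(S_1)=T(S\cap S_1) \tag{7}
$$

for any two flats. Lemma 4 now implies (A1).

**Property (A3).** Let $S$ be a coset of $U_b$. In each of the $r\ge2$ factors with $c(i)=b$, the space $W_i(S)$ has dimension one. The space $W_i(\Omega)$ has dimension at least two, since $U_b\ne\Omega$. Hence $\dim T(S)\le\frac14\dim V'$.

Every intersection of flats is the intersection of at most two of them, so (7) extends to any number of flats. A strictly decreasing chain of nonzero intersections of the spaces $T(S)$ then gives, by taking cumulative intersections, a strictly decreasing chain of nonempty intersections of flats. By Lemma 4 it has at most $m+1$ members.

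**Property (A5).** Given $a'_j=(a,S)$ with $0\le j\le m$, the point $\omega$ is uniform on $S$. The last subspace is the line spanned by $\bigotimes_iw_i(\omega)$.

Let $v_1,\dots,v_d$ be an $F$-basis of $V_a$, and parametrize $S$ by

$$
x(t)=x_0+\sum_{u=1}^dt_uv_u,\qquad t\in(F')^d .
$$

Put $t_0=1$, $w_{i,0}=w_i(x_0)$, and $w_{i,u}=(v_u+U_{c(i)},0)$ for $u\ge1$. Since $\sigma$ fixes each $v_u$,

$$
w_i(x(t))=\sum_{u=0}^dt_u^{Q^i}w_{i,u},
$$

and the vectors $w_{i,0},\dots,w_{i,d}$ span $W_i(S)$. For a nonzero linear functional $f$ on $T(S)$, we get

$$
f\Big(\bigotimes_iw_i(x(t))\Big)=\sum_{u_0,\dots,u_{p-1}}f\Big(\bigotimes_iw_{i,u_i}\Big)\prod_{i=0}^{p-1}t_{u_i}^{Q^i}. \tag{8}
$$

For $u\ge1$, the exponent of $t_u$ in a term of (8) is $\sum_{i:u_i=u}Q^i$. By uniqueness of base-$Q$ expansions, distinct sequences $(u_i)$ give distinct monomials. Some coefficient is nonzero, because the tensors $\bigotimes_iw_{i,u_i}$ span $T(S)$.

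Thus (8) is a nonzero polynomial of degree less than $Q^p$. By the Schwartz–Zippel lemma, it vanishes at a uniform point with probability at most $Q^p/|F'|$. Choosing $|F'|\ge Q^p/\varepsilon'$ gives (A5). ∎

### B.4 Proof of Proposition 2

The space $V=F=\mathbb F_2$ with $A=\emptyset$ is a $(0,N+2,0,0)$-arrangement, since all five requirements are vacuous. Apply Lemma 2 a total of $N-1$ times, with $\varepsilon'=(\lambda/N)^2$. This gives an arrangement with parameters

$$
\Big(N-1,\ 3,\ \tfrac{(N-1)\lambda}{N},\ \big(\tfrac\lambda N\big)^2\Big).
$$

Form its flats and the chain (4). Set $\mathsf Z_j=A'_j$, $z_j=a'_j$ and $S_{(a,S)}=S$. Item 1 holds by construction. Lemma 4 gives items 2 and 4, and Lemma 5 shows that the chain is $\lambda$-product.

If $\omega$ is near $\omega_0$, then $\omega-\omega_0\in U_a+U_b$ for some $a,b\in A^*$. By (A3), each such sum is a proper subspace of $\Omega$. The probability of being near is therefore at most $|A^*|^2/|F'|$. A large enough final extension gives item 3. ∎

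## Appendix C: Proof of Proposition 1

A pinning of a $\lambda$-product vector is again $\lambda$-product, so it suffices to treat the unpinned law. Define the orthogonal projections

$$
\Delta_iG=\mathbf E[G\mid X_{\le i}]-\mathbf E[G\mid X_{<i}].
$$

We first show that every function $M$ of $X_{-i}$ satisfies

$$
\|\Delta_iM\|_2\le\sqrt n\,\lambda\,\sqrt{\operatorname{Var}M}. \tag{9}
$$

Condition on $X_{<i}$, take a function $\varphi(X_i)$, and reveal $X_{i+1},\dots,X_n$ in turn. By the $\lambda$-product property, each increment of the Doob martingale of $\varphi$ has second moment at most $\lambda^2\operatorname{Var}\varphi$. Summing gives $\rho(X_i,X_{>i}\mid X_{<i})\le\sqrt n\lambda$. Apply this to $M$ and average over $X_{<i}$ to obtain (9).

**The variance inequality.** Let $M_i=\mathbf E[G\mid X_{-i}]$. By (9),

$$
\|\Delta_iG\|_2\le\|G-M_i\|_2+\sqrt n\lambda\sqrt{\operatorname{Var}G}.
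$$

Taking the Euclidean norm over $i$ gives

$$
(1-n\lambda)\sqrt{\operatorname{Var}G}\le\Big(\sum_i\mathbf E\operatorname{Var}(G\mid X_{-i})\Big)^{1/2}.
$$

Our bound on $\lambda$ ensures $(1-n\lambda)^{-2}\le1+\eta$, which proves (3).

**Concentration.** Normalize so that $\sum_ic_i^2=1$. The oscillation of $G$ is then at most $\sqrt n$. Put $D=G-\mathbf EG$. If $|t|\ge8\sqrt n$, then $tD\le t^2/8$ surely. So assume $|t|\le8\sqrt n$.

Now let $M_i$ be the minimum of $G$ over its $i$th argument, so that $0\le G-M_i\le c_i$. Define

$$
R=\sum_i\Delta_i(G-M_i).
$$

Given the past, the $i$th increment of $R$ is centered and lies in an interval of length $c_i$. Hence $|R|\le\sqrt n$, and Hoeffding's lemma gives $\mathbf Ee^{tR}\le e^{t^2/8}$. Also $D-R=\sum_i\Delta_iM_i$, so orthogonality and (9) give $\|D-R\|_2\le\lambda n^{3/2}$.

The function $\phi(u)=e^u-1-u$ satisfies $|\phi'(u)|\le|u|e^{|u|}$. Since $D$ and $R$ are centered,

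$$
\mathbf Ee^{tD}-\mathbf Ee^{tR}=\mathbf E[\phi(tD)-\phi(tR)]\le t^2\sqrt n\,e^{8n}\,\mathbf E|D-R|\le\frac{\eta t^2}{8}.
$$

Therefore $\mathbf Ee^{tD}\le e^{t^2/8}+\eta t^2/8\le e^{(1+\eta)t^2/8}$. ∎

## Appendix D: Proof of Theorem 3

Restrict the domain to the finite support of $\mu$. Equip $\mathsf X^n$ with the normalized Hamming distance $d_H$. Every $1$-Lipschitz function $G$ satisfies

$$
\mathbf P(G-\mathbf EG\ge u)\le\tau(u):=e^{-2nu^2/K}. \tag{10}
$$

For any $f:\mathsf X\to\{0,1\}$, the function

$$
G_f(x)=\frac1n\sum_if(x_i)-\mu(f)
$$

is centered and $1$-Lipschitz. To each sample with a large deviation we will assign a function $f$ that witnesses it. The assignment will use few functions in any small Hamming ball.

### D.1 Generic Functions

We use the $\varepsilon$-net theorem of Haussler and Welzl (1987) in the following form. There is an integer $1\le k\le C(L/\varepsilon)\log(2L/\varepsilon)$ such that, for every set family of VC dimension at most $L$ and every probability measure, some set of at most $k$ points meets all members of measure greater than $\varepsilon/8$.

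For $0\le t\le L+1$, put $k_t=(L+1)^{L+1-t}k$. Then $k_t\ge Lk_{t+1}+1$ for $t\le L$.

Call $f:\mathsf X\to\{0,1\}$ *$t$-generic* for $\mathcal V\subset\mathcal H$ if

$$
\operatorname{Ldim}\{h\in\mathcal V:\ h=f\text{ on }D\}\ge t\qquad\text{for all }D\subset\mathsf X\text{ with }|D|\le k_t .
$$

This property is preserved when $\mathcal V$ is enlarged. Each member of $\mathcal V$ is $0$-generic, and no function is $(L+1)$-generic.

For nonempty $\mathcal V$, let $\operatorname{rk}(\mathcal V)$ be the largest $t$ for which a $t$-generic function exists. Let $\mathcal G(\mathcal V)$ be the set of $\operatorname{rk}(\mathcal V)$-generic functions, and set $\mathcal G(\emptyset)=\emptyset$.

**Lemma 6.** *For every $\mathcal V\subset\mathcal H$, we have $|\mathcal G(\mathcal V)|\le(k_0+1)^L$.*

*Proof.* Let $\mathcal V$ be nonempty and $t=\operatorname{rk}(\mathcal V)$. We partition $\{0,1\}^{\mathsf X}$ into cells defined by prescribing labels, starting from a single cell.

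Suppose a cell meets $\mathcal V$ in a class $\mathcal U$ with $\operatorname{Ldim}(\mathcal U)>t$. Define $f$ by choosing at each point a label whose subclass of $\mathcal U$ has the larger dimension. Prescribing the other label strictly lowers the dimension.

Since $f$ is not $(t+1)$-generic for $\mathcal V$, agreement with $f$ on some set $D$ of at most $k_{t+1}$ points leaves dimension at most $t$. Order $D$. Split the cell according to the first point of $D$ where a function disagrees with $f$, with one further part for complete agreement. There are at most $k_{t+1}+1$ parts, and the dimension drops in each.

After at most $L$ rounds, there are at most $(k_{t+1}+1)^L$ cells. Each is defined by at most $Lk_{t+1}$ labels and meets $\mathcal V$ in dimension at most $t$.

Suppose two $t$-generic functions lie in one cell and differ at a point. Since $k_t\ge Lk_{t+1}+1$, both labels of that point leave dimension at least $t$ within the cell. The cell then has dimension at least $t+1$, a contradiction. ∎

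**Lemma 7.** *If $G_h(x)\ge\varepsilon/2$ for all $h\in\mathcal V$, then $G_f(x)\ge\varepsilon/4$ for all $f\in\mathcal G(\mathcal V)$.*

*Proof.* Let $\nu$ be the average of $\mu$ and the empirical measure of $x$. The sets $\{h\ne f\}$, $h\in\mathcal V$, have VC dimension at most $L$. Take an $\varepsilon/8$-net $D$ for them under $\nu$, with $|D|\le k$. By genericity, some $h\in\mathcal V$ agrees with $f$ on $D$. Then

$$
|G_f(x)-G_h(x)|\le2\nu(h\ne f)\le\varepsilon/4 .\qquad∎
$$

### D.2 From Short Lists to a Tail Bound

Let $\theta=\varepsilon/(4L+4)$, and define

$$
\mathcal V_j(x)=\{h\in\mathcal H:\ G_h(x)\ge\varepsilon-j\theta\},\qquad j=0,\dots,2L+2.
$$

We must bound the probability of $B=\{x:\mathcal V_0(x)\ne\emptyset\}$.

For $x\in B$, the ranks of $\mathcal V_0(x),\mathcal V_2(x),\dots,\mathcal V_{2L+2}(x)$ form a nondecreasing sequence of $L+2$ numbers in $\{0,\dots,L\}$. Choose an even $j\le2L$ with $\operatorname{rk}\mathcal V_j(x)=\operatorname{rk}\mathcal V_{j+2}(x)$, and choose $f_x\in\mathcal G(\mathcal V_j(x))$.

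If $d_H(x,x')\le\theta$, then

$$
\mathcal V_j(x)\subset\mathcal V_{j+1}(x')\subset\mathcal V_{j+2}(x).
$$

The three classes have equal rank, so $f_x\in\mathcal G(\mathcal V_{j+1}(x'))$.

Let $B_f=\{x\in B:f_x=f\}$, and let $N_f$ be its closed $\theta$-neighborhood. By Lemma 6, each $x'$ lies in at most $M=(L+1)(k_0+1)^L$ of the sets $N_f$. By Lemma 7, $G_f\ge\varepsilon/4$ on $N_f$. Thus

$$
\sum_f\mathbf P(N_f)\le M,\qquad\mathbf P(N_f)\le\tau(\varepsilon/4)\le\tau(\theta/2). \tag{11}
$$

We claim that

$$
\mathbf P(B)\le(4M+1)\,\tau(\theta/2). \tag{12}
$$

This is trivial if $\tau(\theta/2)>1/4$. Otherwise, by (11), we can group the functions $f$ greedily so that $\sum\mathbf P(N_f)$ is at most $1/2$ in each group and at least $1/4$ in all but the last. There are at most $4M+1$ groups.

Let $B'$ be the union of the sets $B_f$ in one group, and assume it is nonempty. Its $\theta$-neighborhood has probability at most $1/2$. The $1$-Lipschitz function

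$$
G(x)=\min\{d_H(x,B'),\theta\}
$$

therefore has mean at least $\theta/2$, and it vanishes on $B'$. Applying (10) to $-G$ gives $\mathbf P(B')\le\tau(\theta/2)$. Summing over the groups proves (12).

The same argument for the class $\{1-h:h\in\mathcal H\}$ handles deviations of the opposite sign. Finally,

$$
\log(8M+2)\le CL^2\log\frac{2L}{\varepsilon},\qquad\tau(\theta/2)=\exp\Big(-\frac{n\varepsilon^2}{32K(L+1)^2}\Big),
$$

which gives the theorem. ∎
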